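\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{com}{Comment}
\newtheorem{ex}{Example}

\begin{document}

\title{\bf From round-robin tournaments to Young tableaux: negative association and maximal scores}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The scores in Zermelo's round-robin tournament are distributed as the letter counts of a random semistandard Young tableau of staircase shape. We prove that the letter counts are negatively associated for every straight or skew shape and all positive letter weights, so that Huber's (1963) inequality holds for all these distributions. The main step is an explicit coupling in which adding a prescribed box to the shape raises one count and leaves the others unchanged. It follows that the weight distribution of every irreducible polynomial representation of $GL_n(\mathbb C)$ is negatively associated, and so is the diagonal of a uniformly random complex Hermitian matrix with prescribed eigenvalues. For straight shapes and equal weights we also extend Huber's law for the maximal score, under two growth conditions on the variance.
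\end{abstract}

\section{Introduction and Background}

Suppose that every two of $n$ players meet and divide $m$ points between them, and that different meetings are independent. If player $i$ takes $X_{ij}$ points from the meeting with player $j$, then his score is $s_i=\sum_{j\ne i}X_{ij}$. We write $s_{(n)}$ for the largest score. The score $s_i$ standardized to have mean $0$ and variance $1$ is $s_i^*$, and $s^*_{(n)}=\max_i s_i^*$. For $m=1$, \cite{H1963} proved that
\begin{equation}\label{eq:H}
P(s_1\le k_1,\ldots,s_n\le k_n)\le P(s_1\le k_1)\cdots P(s_n\le k_n),
\end{equation}
and he used this inequality to locate the winning score.

\begin{result}[\cite{H1963}]\label{res:H}
If $m=1$ and every meeting is decided by a fair coin, then $s^*_{(n)}-\sqrt{2\log n}\to0$ in probability as $n\to\infty$.
\end{result}

\cite{MM2022} extended \eqref{eq:H} to arbitrary distributions of $X_{ij}$ on $\{0,\ldots,m\}$ and applied it to maximal scores. \cite{MR2023} then showed that round-robin scores are {\it negatively associated (NA)}. This means that
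\[
Cov\{f(s_i,\,i\in A_1),\ g(s_i,\,i\in A_2)\}\le0
\]
whenever $A_1$ and $A_2$ are disjoint and $f$ and $g$ are bounded and nondecreasing. The property implies \eqref{eq:H}, and it is inherited by nondecreasing functions of disjoint sets of coordinates \citep{JP1983}. For later work on extreme scores and on negative dependence in tournaments see \cite{M2026} and \cite{SZH2025}.

Inequality \eqref{eq:H} also holds for the multinomial distribution \citep{M1968} and for other classical discrete distributions \citep{JP1975}. The usual explanation is different here. Independent log-concave variables are NA when conditioned on their sum, as \cite{JP1983} deduced from the monotonicity theorem of \cite{E1965}.

Our starting point is that the first example of \cite{MM2022}, in which $X_{ij}$ is uniform on $\{0,\ldots,m\}$, belongs to a much larger family. Give the players strengths $u_i>0$ and let $P(X_{ij}=r)$ be proportional to $u_i^ru_j^{m-r}$. Equal strengths give that example, and $m=1$ gives the model of \cite{Z1929}. The probability of a score vector is proportional to the corresponding term of
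\begin{equation}\label{eq:stair}
\prod_{i<j}\frac{u_i^{m+1}-u_j^{m+1}}{u_i-u_j}=S_{m\delta}(u_1,\ldots,u_n),\qquad \delta=(n-1,\ldots,1,0),
\end{equation}
where $S_\lambda$ is the Schur polynomial of the partition $\lambda$. The identity is classical, both sides being the same ratio of Vandermonde determinants. So the scores are distributed as the numbers of $1$'s, $2$'s, \ldots, $n$'s in a random semistandard tableau of shape $m\delta$. For a general shape $\lambda$ the possible vectors of counts are the integer vectors majorized by $\lambda$; the case $\lambda=\delta$ is the theorem of \cite{L1953}. The continuous counterpart is the description of the diagonals of Hermitian matrices with given eigenvalues \citep{Horn1954}. Thus Landau's theorem does not depend on the staircase shape, and we ask whether Huber's inequality does.

A general Schur polynomial has no factorization like \eqref{eq:stair}, so there are no independent games to work with. The theory of \cite{BBL2009} requires a stable generating polynomial, and already $S_{(2)}=u_1^2+u_1u_2+u_2^2$ is not stable. \cite{HMMS2022} proved that normalized Schur polynomials are Lorentzian, but this property does not in general imply negative correlation. Strong correlation inequalities are known for Schur functions as functions of the {\it shape} \citep{LPP2007,CCPS2026}. For the counts, the FKG inequality shows directly that the {\it totals} over two disjoint sets of letters are negatively quadrant dependent. This is much weaker than negative association, and it does not by itself give \eqref{eq:H}.

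In this work we prove that the counts are NA for every straight or skew shape and all strengths (Theorem~\ref{thm:NA}). We know of no earlier proof, even for straight shapes and equal strengths. The same property follows for the increments of non-intersecting walks with fixed endpoints and one-sided P\'olya frequency steps (Corollary~\ref{cor:walks}), and for the diagonal of a random complex Hermitian matrix with given eigenvalues (Corollary~\ref{cor:herm}). Theorem~\ref{thm:max} extends Result~\ref{res:H} to straight shapes with equal strengths and sufficiently large variance.

The plan of the proof is adapted from \cite{JP1983}. Where they condition on a partial sum, we condition on an intermediate diagram, and Efron's theorem is replaced by a coupling of two tableaux whose shapes differ by one box (Theorem~\ref{thm:couple}). This coupling has several precursors. For straight shapes and equal strengths, such a coupling can be read off from the Clebsch--Gordan coefficients of the unitary group \citep{BL1968}. The monotonicity of ratios of Schur polynomials in \cite{KT2021} says that the {\it expected} counts increase with a straight shape. The dynamics of \cite{BP2016} also add one box at a time, but there the new box is random. We need a prescribed box and skew shapes, even to prove Theorem~\ref{thm:NA} for a straight shape.

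\section{Main Results}

We identify a partition $\nu=(\nu_1\ge\nu_2\ge\cdots)$ with its Young diagram, which has $|\nu|$ boxes. We call $\nu/\kappa$ a {\it horizontal strip} if $\nu_{r+1}\le\kappa_r\le\nu_r$ for all $r$, and a {\it vertical strip} if $\nu_r-1\le\kappa_r\le\nu_r$ for all $r$.

Suppose that each of $n$ players has a strength $u_i>0$ and a type, horizontal or vertical. A {\it tableau} of shape $\lambda/\mu$ is a sequence of diagrams
\[
\mu=\nu^0\subseteq\nu^1\subseteq\cdots\subseteq\nu^n=\lambda
\]
in which $\nu^i/\nu^{i-1}$ is a strip of the type of player $i$. The {\it score} of that player is $s_i=|\nu^i|-|\nu^{i-1}|$. When all players are horizontal, this is an ordinary semistandard tableau and $s_i$ counts the letter $i$. The shape is {\it admissible} if it has at least one tableau. In that case we choose a tableau at random according to
\begin{equation}\tag{T}\label{eq:T}
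P(\nu^0,\ldots,\nu^n)=\frac{u_1^{s_1}\cdots u_n^{s_n}}{S_{\lambda/\mu}(u_1,\ldots,u_n)},
\end{equation}
where $S_{\lambda/\mu}$ is the sum of the numerators. For a shape that is not admissible we put $S_{\lambda/\mu}=0$.

We shall use four standard facts.
\begin{enumerate}
\item[(a)] Define $h_k$ by
\[
\sum_{k}h_kt^k=\prod_{i\ \rm horizontal}(1-u_it)^{-1}\prod_{i\ \rm vertical}(1+u_it),
\]
with $h_k=0$ for $k<0$. If $\lambda$ and $\mu$ have at most $N$ rows, then the Jacobi--Trudi formula \citep[Section I.5]{Mac1995} states that
\begin{equation}\label{eq:JT}
S_{\lambda/\mu}(u_1,\ldots,u_n)=\det\big(h_{(\lambda_r-r)-(\mu_i-i)}\big)_{i,r=1}^N.
\end{equation}
In particular, for integers $a_1\ge\cdots\ge a_N$ and $x_1\ge\cdots\ge x_N$,
\begin{equation}\label{eq:TN}
\det(h_{x_r-a_i})_{i,r=1}^N\ge0.
\end{equation}
Indeed, either two rows or two columns coincide, or a common translation of $a$ and $x$ brings the determinant to the form \eqref{eq:JT}.

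\item[(b)] The generating function of the scores is $S_{\lambda/\mu}(u_1z_1,\ldots,u_nz_n)/S_{\lambda/\mu}(u_1,\ldots,u_n)$. By \eqref{eq:JT}, the joint distribution of the scores does not depend on the order in which the players add their strips.

\item[(c)] The inequalities defining a strip of either type are preserved by termwise unions and intersections of sequences of diagrams. So the tableaux of a given shape form a finite distributive lattice. Also, if $\lambda/\mu$ is admissible and $\mu\subseteq\kappa\subseteq\lambda$, then $\kappa/\mu$ and $\lambda/\kappa$ are admissible, as the sequences $(\nu^i\cap\kappa)$ and $(\nu^i\cup\kappa)$ show.

\item[(d)] Transposing all diagrams exchanges the two types. Taking complements in a large rectangle and rotating by $180^\circ$ preserves the types, reverses the order of the players, and exchanges the roles of $\lambda$ and $\mu$. Neither operation changes any player's score.
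\end{enumerate}

\begin{thm}\label{thm:NA}
For any types, any positive strengths and any admissible shape $\lambda/\mu$, the scores $s_1,\ldots,s_n$ of the random tableau \eqref{eq:T} are negatively associated. In particular, they satisfy \eqref{eq:H} for all $k_1,\ldots,k_n$.
\end{thm}

We deduce this from the following theorem, in which $e_i$ denotes the $i$th unit vector.

\begin{thm}\label{thm:couple}
Fix the types and the strengths. Let $\lambda/\mu$ and $\lambda'/\mu$ be admissible, where $\lambda'$ is obtained from $\lambda$ by adding one box. Then their score vectors $s$ and $s'$ can be defined on one probability space so that
\[
s'-s\in\{e_1,\ldots,e_n\}\quad\text{with probability one.}
\]
\end{thm}

\begin{proof}
We use induction on $n$. The case $n=1$ is trivial, so let $n\ge2$. Let $\nu$ and $\nu'$ be the diagrams reached after $n-1$ steps in the two random tableaux. It suffices to couple them so that
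\begin{equation}\label{eq:goal}
\nu'=\nu\qquad\text{or}\qquad \nu'\ \text{is}\ \nu\ \text{with one box added}.
\end{equation}
Indeed, given $\nu$, the first $n-1$ steps form a random tableau of shape $\nu/\mu$, and likewise for $\nu'$. In the first case of \eqref{eq:goal} we take these two tableaux to be equal, and then $s'-s=e_n$. In the second case $s_n'=s_n$, and we apply the induction hypothesis to $\nu/\mu$ and $\nu'/\mu$.

By (d) we may assume that player $n$ is horizontal. Multiplying all strengths by one constant does not change \eqref{eq:T}, so we may also assume that $u_n=1$. From now on $h_k$ denotes the sequence in (a) for the first $n-1$ players. The sequence for all $n$ players is then $\bar h_k=\sum_{l\le k}h_l$. Both $h$ and $\bar h$ satisfy \eqref{eq:TN}.

Let $\lambda'$ have $N$ rows, and let the new box lie in row $j$. Put
\[
a_i=\mu_i-i\quad(1\le i\le N),\qquad b_r=\lambda_r-r,\quad b'_r=\lambda_r'-r\quad(1\le r\le N+1),
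\]
and let $c=b_j'=b_j+1$. Notice that $b_{N+1}=b'_{N+1}=-N-1$. For arbitrary $x\in\mathbb Z^N$ define
\[
D(x)=\det(h_{x_r-a_i})_{i,r=1}^N,\qquad \bar D(x)=\det(\bar h_{x_r-a_i})_{i,r=1}^N.
\]
By \eqref{eq:JT}, the normalizing constants of the two tableaux are $Z=\bar D(b_1,\ldots,b_N)$ and $Z'=\bar D(b_1',\ldots,b_N')$.

Encode $\nu$ by $x_r=\nu_r-r$ and $\nu'$ by $y_r=\nu_r'-r$. Since the last strip is horizontal, $x$ and $y$ range over
\begin{align*}
\Omega&=\{x\in\mathbb Z^N:\ b_{r+1}<x_r\le b_r\ \text{for all}\ r\},\\
\Omega'&=\{y\in\mathbb Z^N:\ b'_{r+1}<y_r\le b'_r\ \text{for all}\ r\},
\end{align*}
with probabilities $D(x)/Z$ and $D(y)/Z'$, respectively.

Let $D_r(x)$ be the result of replacing $x_r$ by $c$ in $D(x)$, and let
\[
L(t)=\bar D(b_1,\ldots,b_{j-1},t,b_{j+1},\ldots,b_N),\qquad t\in\mathbb Z.
\]
For $x\in\mathbb Z^N$ put
\begin{equation}\label{eq:JK}
J_r(x)=D_r(x)L(x_r),\qquad K(x)=Z'D(x)-\sum_{r=1}^NJ_r(x).
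\end{equation}
Finally, for $x\in\Omega$ and $y\in\Omega'$, let
\[
W(x,y)=\begin{cases}
K(x)&\text{if } y=x,\\
J_r(x)&\text{if } y=x+e_r,\\
0&\text{otherwise.}
\end{cases}
\]
The next two statements are proved in Appendices A and B.
\bigskip

\noindent{\bf Assertion 1.} For $x\in\Omega$ we have $\sum_{y\in\Omega'}W(x,y)=Z'D(x)$, and for $y\in\Omega'$ we have $\sum_{x\in\Omega}W(x,y)=ZD(y)$.
\medskip

\noindent{\bf Assertion 2.} $W(x,y)\ge0$ for all $x\in\Omega$ and $y\in\Omega'$.
\bigskip

Together they show that $W/(ZZ')$ is a probability distribution on $\Omega\times\Omega'$ with the required marginals. It is supported on pairs satisfying \eqref{eq:goal}, and this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:NA}]
We may assume that $A_1$ and $A_2$ are nonempty and complementary. By (b) we may further assume that $A_1=\{1,\ldots,k\}$. Let $f=f(s_1,\ldots,s_k)$ and $g=g(s_{k+1},\ldots,s_n)$ be nondecreasing.

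Let $F(\kappa)$ be the expectation of $f$ for the first $k$ players and the shape $\kappa/\mu$. Let $G(\kappa)$ be the expectation of $g$ for the remaining players and the shape $\lambda/\kappa$. Each is defined whenever its shape is admissible for the players concerned. Given $\nu^k=\kappa$, the two parts of the tableau are independent random tableaux of these two shapes. Hence
\begin{equation}\label{eq:cov}
Cov(f,g)=Cov\big(F(\nu^k),G(\nu^k)\big).
\end{equation}

Let $\kappa\subseteq\kappa'$ be possible values of $\nu^k$, and pass from $\kappa$ to $\kappa'$ by adding one box at a time. By (c), both $F$ and $G$ are defined at all the intermediate diagrams. Theorem~\ref{thm:couple} shows that $F$ does not decrease at any step. After the rotation in (d), the same theorem shows that $G$ does not increase at any step. Thus $F(\nu^k)$ is nondecreasing and $G(\nu^k)$ is nonincreasing on the lattice of tableaux.

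Since $|\kappa\cup\kappa'|+|\kappa\cap\kappa'|=|\kappa|+|\kappa'|$ for all diagrams, any two tableaux $T,T'$ satisfy
\[
P(T\cup T')P(T\cap T')=P(T)P(T').
\]
The inequality of \cite{FKG1971} states that nondecreasing functions on a finite distributive lattice are nonnegatively correlated whenever the left side here is at least the right side. So \eqref{eq:cov} is nonpositive, and the scores are NA.

To obtain \eqref{eq:H}, take $-f$ and $-g$ to be the indicators of $\{s_1\le k_1,\ldots,s_{i-1}\le k_{i-1}\}$ and $\{s_i\le k_i\}$, for $i=n,\ldots,2$ in turn.
\end{proof}

\begin{com}
Suppose that $\mu$ is empty and all players are horizontal and equally strong. Then $P(s=\alpha)$ is the multiplicity of the weight $\alpha$ in the irreducible representation of $GL_n(\mathbb C)$ with highest weight $\lambda$, divided by the dimension. So these weight distributions are NA. This can fail for a reducible representation, even when the total score is constant. For the character $S_{(4)}+35S_{(1,1,1,1)}$ in four variables, $P(s_1=s_2=0)=1/14$, whereas $P(s_1=0)P(s_2=0)=9/196$.
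\end{com}

The bounds in the first corollary have the same form for all shapes and strengths.

\begin{cor}\label{cor:count}
In the setting of Theorem \ref{thm:NA}, let $V$ be the number of players whose score exceeds $k$. Then, for $t>0$,
\[
1-E(V)\le P(s_{(n)}\le k)\le e^{-E(V)},\qquad P(|V-E(V)|\ge t)\le2e^{-2t^2/n}.
\]
\end{cor}

\begin{proof}
The first two inequalities follow from the union bound and \eqref{eq:H}. By negative association, $E(e^{\theta V})$ is at most its value for independent scores, for every real $\theta$. The usual proof of Hoeffding's inequality now gives the last bound.
\end{proof}

In the next two proofs we use the fact that negative association is preserved by convergence in distribution. As in \cite{EPW1967}, this holds because it suffices to test bounded continuous nondecreasing functions.

By a {\it one-sided P\'olya frequency sequence} we mean a sequence $p$ on $\mathbb Z$ with $p(0)>0$ and $p(k)=0$ for $k<0$, such that all minors of the matrix $(p(y-x))_{x,y\in\mathbb Z}$ are nonnegative. Poisson, binomial and geometric probabilities are examples. The weights below are the determinantal weights of \cite{KM1959} for $N$ non-intersecting walks.

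\begin{cor}\label{cor:walks}
Let $p_1,\ldots,p_n$ be one-sided P\'olya frequency sequences, and fix strictly decreasing vectors $x^0,x^n\in\mathbb Z^N$. Choose strictly decreasing $x^1,\ldots,x^{n-1}\in\mathbb Z^N$ with probability proportional to
\[
\prod_{i=1}^n\det\big(p_i(x^i_r-x^{i-1}_q)\big)_{q,r=1}^N,
\]
assuming that these weights are not all zero. Then the increments $\sum_r(x_r^i-x_r^{i-1})$, $i=1,\ldots,n$, are NA.
\end{cor}

\begin{proof}
A nonzero weight requires $x^0\le x^1\le\cdots\le x^n$ coordinatewise. So only finitely many sequences occur, and after a translation they encode diagrams. By \cite{ASW1952} and \cite{Ed1952}, the generating function of $p_i$ has the form
\[
p_i(0)\,e^{\gamma t}\prod_l\frac{1+\beta_lt}{1-\alpha_lt},\qquad \gamma,\alpha_l,\beta_l\ge0,\quad \sum_l(\alpha_l+\beta_l)<\infty.
\]
Up to a constant factor, this is a coefficientwise limit of finite products of factors $1+ut$ and $(1-ut)^{-1}$ with $u>0$. It therefore suffices to treat such finite products. Replace step $i$ by a team with one player for each factor. By \eqref{eq:JT}, the increments are distributed as the total scores of the teams in the model \eqref{eq:T}. The teams are disjoint, so Theorem~\ref{thm:NA} applies.
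\end{proof}

For $N=1$ this is the theorem of \cite{JP1983} on independent variables conditioned on their sum, which in that case needs only log-concavity.

We turn to matrices. Let $U$ be Haar distributed on the unitary group $U(n)$, let all players be horizontal, and let $\lambda$ have at most $n$ rows. Weyl's character formula and the integral formula of \cite{HC1957} give
\begin{equation}\label{eq:HC}
\frac{S_\lambda(e^{t_1},\ldots,e^{t_n})}{S_\lambda(1,\ldots,1)}
=\prod_{i<j}\frac{t_i-t_j}{e^{t_i}-e^{t_j}}\cdot
E\exp\Big\{\sum_it_i\big(U\,\mathrm{diag}(\lambda+\delta)\,U^*\big)_{ii}\Big\},
\end{equation}
where the product is extended by continuity to equal arguments.

\begin{cor}\label{cor:herm}
Let $\Lambda$ be a real diagonal $n\times n$ matrix and let $H=U\Lambda U^*$, where $U$ is Haar distributed on $U(n)$. Then $H_{11},\ldots,H_{nn}$ are NA. They remain NA when the distribution of $H$ is reweighted by $\exp(\sum_i\theta_iH_{ii})$, for any real $\theta_1,\ldots,\theta_n$.
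\end{cor}

\begin{proof}
We use the classical limit of weight multiplicities \citep{He1982}. After reordering and adding a multiple of the identity, we may assume that $\Lambda_{11}\ge\cdots\ge\Lambda_{nn}\ge0$. Take $n$ horizontal players with $u_i=e^{\theta_i/k}$, and take the straight shape $\lambda_i=\lfloor k\Lambda_{ii}\rfloor$. By (b) and \eqref{eq:HC}, for all real $t_1,\ldots,t_n$,
\[
E\exp\Big\{\sum_i\frac{t_is_i}{k}\Big\}\longrightarrow
\frac{E\exp\{\sum_i(\theta_i+t_i)H_{ii}\}}{E\exp\{\sum_i\theta_iH_{ii}\}}\qquad(k\to\infty).
\]
So the NA vectors $s/k$ converge in distribution to the diagonal of $H$ under the reweighted law.
\end{proof}

\begin{com}
Corollary \ref{cor:herm} concerns complex matrices, and we do not know whether it holds for real symmetric matrices. We also leave open whether the scores in Theorem~\ref{thm:NA} remain NA when some of them are conditioned to take given values.
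\end{com}

We now return to the maximal score. For each $n$, let $\lambda=\lambda(n)$ have at most $n$ rows, and put
\begin{gather*}
\ell_i=\lambda_i-\frac{|\lambda|}{n}+\frac{n+1}{2}-i,\qquad d_n=1+\frac{\lambda_1-\lambda_n}{n},\\
\sigma_n^2=\frac1{n(n+1)}\sum_{i=1}^n\ell_i^2-\frac{n-1}{12}.
\end{gather*}
Notice that $\sum_i\ell_i=0$ and $|\ell_i|\le nd_n$.

\begin{thm}\label{thm:max}
For $n$ equally strong horizontal players and the straight shape $\lambda$, we have $E(s_i)=|\lambda|/n$ and $Var(s_i)=\sigma_n^2$. If
\begin{equation}\label{eq:growth}
\liminf_{n\to\infty}\frac{\sigma_n^2}{n}>0\qquad\text{and}\qquad\frac{d_n(\log n)^{3/2}}{\sigma_n}\to0,
\end{equation}
then $s^*_{(n)}-\sqrt{2\log n}\to0$ in probability.
\end{thm}

\begin{proof}
We follow Huber's argument, with Theorem~\ref{thm:NA} in place of his inequality. A score is no longer given as a sum of independent variables, so we estimate its tail by a contour integral of the kind used by \cite{GP2015}.

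The scores are exchangeable by (b), which gives their mean. The vector $(|U_{1i}|^2)_{i\le n}$ is uniform on the simplex. Put $Y=\sum_i\ell_i|U_{1i}|^2$. Taking $t_2=\cdots=t_n=0$ in \eqref{eq:HC}, we find that
\begin{equation}\label{eq:mgf}
Ee^{t(s_1-|\lambda|/n)}=\Big(\frac{t/2}{\sinh(t/2)}\Big)^{n-1}Ee^{tY}.
\end{equation}
The moments of the uniform distribution on the simplex give
\[
E(Y^k)=\frac{k!\,(n-1)!}{(n+k-1)!}\sum_{i_1\le\cdots\le i_k}\ell_{i_1}\cdots\ell_{i_k}.
\]
The case $k=2$, together with \eqref{eq:mgf}, gives the variance.

Now let $t=\theta/\sigma_n$, where $|\theta|\le2\sqrt{\log n}$. All estimates below are uniform in $\theta$. Put $\alpha_i=t\ell_i/n$, $\eta=\max_i|\alpha_i|$ and $v=\sum_i\alpha_i^2$. By \eqref{eq:growth} we have $v=O(\log n)$, $\eta\to0$ and $\eta v\to0$. We apply the formula
\[
\frac1{(n+k-1)!}=\frac1{2\pi\mathrm i}\int e^zz^{-n-k}\,dz
\]
on the line $z=n(1+\mathrm iy)$, $y\in\mathbb R$, and sum the series for $Ee^{tY}$. This is legitimate once $\eta<1$, and it gives
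\[
Ee^{tY}=\frac{\int\omega(y)\prod_i\big(1-\frac{\alpha_i}{1+\mathrm iy}\big)^{-1}dy}{\int\omega(y)\,dy},
\qquad \omega(y)=e^{\mathrm iny}(1+\mathrm iy)^{-n}.
\]
Here $\int\omega=2\pi n^{n-1}e^{-n}/(n-1)!\sim\sqrt{2\pi/n}$, while $\int|\omega|=O(n^{-1/2})$ and $\int|y\,\omega|=O(n^{-1})$.

Since $\sum_i\alpha_i=0$, the product in the numerator equals
\[
\exp\Big\{\frac v2+\zeta(y)+O(\eta v)\Big\},\qquad \zeta(y)=\frac v2\big\{(1+\mathrm iy)^{-2}-1\big\},
\]
uniformly in $y$. We have $\mathrm{Re}\,\zeta\le0$ and $|\zeta|\le v|y|$, so $|e^\zeta-1|\le v|y|$. It follows that
\[
Ee^{tY}=e^{v/2}\{1+O(\eta v+v/\sqrt n)\}=e^{v/2+o(1)}.
\]
The logarithm of the other factor in \eqref{eq:mgf} is $-(n-1)t^2/24+O(nt^4)$, and $nt^4\to0$. Moreover, $v/2-(n-1)t^2/24=\theta^2/2+O(v/n)$. Consequently,
\begin{equation}\label{eq:gauss}
Ee^{\theta s_1^*}=e^{\theta^2/2+o(1)}\qquad\text{uniformly for }|\theta|\le2\sqrt{\log n}.
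\end{equation}

Let $x_n=\sqrt{2\log n}$ and fix $\epsilon>0$. Markov's inequality and \eqref{eq:gauss} give
\begin{equation}\label{eq:up}
nP(s_1^*>x_n+\epsilon)\le ne^{-(x_n+\epsilon)^2/2+o(1)}\to0.
\end{equation}
For the other direction take $\theta=x_n-\epsilon/2$, and let $P_\theta$ be the law reweighted by $e^{\theta s_1^*}$. By \eqref{eq:gauss}, the moment generating function of $s_1^*-\theta$ under $P_\theta$ converges to that of a standard normal variable. Hence $P_\theta(|s_1^*-\theta|<\epsilon/4)$ has a positive limit. So, for some $C>0$ and all large $n$,
\begin{equation}\label{eq:low}
nP(s_1^*>x_n-\epsilon)\ge Cne^{\theta^2/2-\theta(\theta+\epsilon/4)}\ge Cne^{-(x_n-\epsilon/4)^2/2}\to\infty.
\end{equation}
The theorem follows from \eqref{eq:up}, \eqref{eq:low} and Corollary~\ref{cor:count}.
\end{proof}

\section{Examples}
In these examples all players are horizontal and $\mu$ is empty.

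\begin{ex}[Round-robin tournaments]
Let $\lambda=m\delta$ with $m\ge1$. By \eqref{eq:stair}, Theorem~\ref{thm:NA} recovers negative association for this tournament model, including Zermelo's. With equal strengths, $\sigma_n^2=(n-1)m(m+2)/12$ and $d_n\le m+1$. So \eqref{eq:growth} holds, even if $m$ depends on $n$. The case $m=1$ of Theorem~\ref{thm:max} is Result~\ref{res:H}.
\end{ex}

\begin{ex}[A small coupling]
Take three players of strength $1$, $\lambda=(1,1)$ and $\lambda'=(2,1)$. Then $Z=3$ and $Z'=8$. The values of $W$, with rows indexed by $\nu$ and columns by $\nu'$, are
\[
\begin{array}{c|cccc}
 &(1,0)&(1,1)&(2,0)&(2,1)\\\hline
(1,0)&6&1&9&0\\
(1,1)&0&2&0&6
\end{array}
\]
Division by $24$ gives the required marginals $(2,1)/3$ and $(2,1,3,2)/8$.
\end{ex}

\begin{ex}[Random words]
Take a word of fixed length whose letters are independent and identically distributed on $\{1,\ldots,n\}$, with positive probabilities $u_i$. The letter counts are multinomial. Given the Robinson--Schensted shape $\lambda$ of the word, its insertion tableau has distribution \eqref{eq:T} and has the same letter counts as the word \citep[Chapter 7]{St1999}. So the counts remain NA, and the inequality of \cite{M1968} remains true, after conditioning on the shape.
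\end{ex}

\begin{ex}[A team match with dependent games]
Two teams have $a$ and $b$ members, and each member of the second team starts with $k$ points. Member $i$ of the first team takes $X_{ij}$ points from member $j$ of the second. Start with independent variables such that $P(X_{ij}=r)$ is proportional to $(u_iv_j)^r$ for $r\ge0$, where $u_i,v_j>0$ and $u_iv_j<1$. Now condition on the event that the sum of the $X_{ij}$ along every monotone lattice path from $(1,1)$ to $(a,b)$ is at most $k$.

By the Robinson--Schensted--Knuth correspondence, the row and column sums are enumerated by
\[
\sum_{\kappa:\,\kappa_1\le k}S_\kappa(u)S_\kappa(v)=(v_1\cdots v_b)^k\,S_{(k^b)}(u_1,\ldots,u_a,v_1^{-1},\ldots,v_b^{-1}),
\]
where $(k^b)$ is the rectangle with $b$ rows of length $k$. So the $a+b$ final scores $\sum_jX_{ij}$ and $k-\sum_iX_{ij}$ follow the model \eqref{eq:T}. They are NA, although the conditioning has made the games dependent.
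\end{ex}

\begin{ex}[Plane partitions]
Let $\lambda=(k^a)$ and $n=a+b$. The tableaux correspond to plane partitions in an $a\times b\times k$ box, or equivalently to lozenge tilings of a hexagon. Up to additive constants, the numbers $|\nu^i|$ are the sums along the diagonals of the plane partition. The strengths $u_i=q^{-i}$ give probabilities proportional to $q^{\text{volume}}$. Hence the successive differences of the diagonal sums are NA for every $q>0$. When $q=1$,
\[
\sigma_n^2=\frac{kab(k+n)}{n^2(n+1)}.
\]
If $a/n$, $b/n$ and $k/n$ have positive finite limits, then \eqref{eq:growth} holds, and
\[
\frac{s_{(n)}-ka/n}{\sigma_n}-\sqrt{2\log n}\to0\quad\text{in probability.}
\]
\end{ex}

\section*{Appendix}
\appendix
\section{Proof of Assertion 1}
\begin{proof}
The definition of $L$ gives
\begin{equation}\label{eq:L}
L(c)=Z',\qquad L(c-1)=Z,\qquad L(b_r)=0\quad(1\le r\le N+1,\ r\ne j).
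\end{equation}
In the last relation the determinant has two equal columns if $r\le N$, and a zero column if $r=N+1$.

Let $w(t)$ be the column vector $(h_{t-a_i})_{i\le N}$. Cramer's identity, which holds also when $D(x)=0$, states that
\[
\sum_{r=1}^ND_r(x)w(x_r)=D(x)w(c).
\]
Since $\bar h_k-\bar h_{k-1}=h_k$, expansion along column $j$ shows that $L(t)-L(t-1)$ is a fixed linear functional of $w(t)$. Applying this functional to both sides, we obtain
\[
\sum_{r=1}^ND_r(x)\{L(x_r)-L(x_r-1)\}=D(x)(Z'-Z).
\]
The factor $D_r(x)$ does not depend on $x_r$. So \eqref{eq:JK} gives, for all $x,y\in\mathbb Z^N$,
\begin{equation}\label{eq:bal}
K(x)+\sum_rJ_r(x)=Z'D(x),\qquad K(y)+\sum_rJ_r(y-e_r)=ZD(y).
\end{equation}

It remains to show that the terms of \eqref{eq:bal} which are absent from the sums of $W$ are zero. The formula for a bordered determinant gives
\begin{equation}\label{eq:K}
K(x)=\det\begin{pmatrix}w(x_1)&\cdots&w(x_N)&w(c)\\ L(x_1)&\cdots&L(x_N)&L(c)\end{pmatrix}.
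\end{equation}
The sets $\Omega$ and $\Omega'$ differ in at most two constraints. Coordinate $j$ is at most $c-1$ in $\Omega$ and at most $c$ in $\Omega'$. If $j>1$, coordinate $j-1$ is at least $c$ in $\Omega$ and at least $c+1$ in $\Omega'$.
\smallskip

\noindent{\it Case (i).} A vector $x$ belongs to exactly one of $\Omega$ and $\Omega'$.

One of its coordinates equals $c$, so $K(x)=0$ by \eqref{eq:K}.
\smallskip

\noindent{\it Case (ii).} $x\in\Omega$ and $x+e_r\notin\Omega'$.

If an upper bound is violated, then $r\ne j$ and $x_r=b_r$, so $L(x_r)=0$ by \eqref{eq:L}. If a lower bound is violated, then $j>1$, $r\ne j-1$ and $x_{j-1}=c$, so $D_r(x)$ has two equal columns. Either way $J_r(x)=0$.
\smallskip

\noindent{\it Case (iii).} $y\in\Omega'$ and $y-e_r\notin\Omega$.

If a lower bound is violated, then $r+1\ne j$ and $y_r-1=b_{r+1}$, so $L(y_r-1)=0$ by \eqref{eq:L}. If an upper bound is violated, then $r\ne j$ and $y_j=c$, so $D_r(y-e_r)$ has two equal columns. Either way $J_r(y-e_r)=0$.
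\end{proof}

\section{Proof of Assertion 2}
\begin{proof}
Let $x\in\Omega$, so that
\begin{equation}\label{eq:order}
x_1>\cdots>x_{j-1}\ge c>x_j>\cdots>x_N.
\end{equation}
We find the sign of each determinant by sorting its rows and columns and applying \eqref{eq:TN}.
\smallskip

\noindent{\it The terms $J_r(x)$.}
Recall that $b_{r+1}<x_r\le b_r$. If $r<j$, the columns of $D_r(x)$ are sorted by moving $c$ from position $r$ to position $j-1$. Those of $L(x_r)$ are sorted by moving $x_r$ from position $j$ to position $r+1$. Each move takes $j-1-r$ transpositions.

If $r\ge j$, we move $c$ from position $r$ to position $j$, and $x_r$ from position $j$ to position $r$. Each move takes $r-j$ transpositions. In both cases the signs cancel, so $J_r(x)=D_r(x)L(x_r)\ge0$.
\smallskip

\noindent{\it The term $K(x)$.}
Put $a_0=\infty$, and for $1\le q\le N$ let
\[
I_q=\{l\in\mathbb Z:\ a_q\le l<a_{q-1}\},\qquad Q_q(t)=\sum_{l\in I_q}h_{t-l}.
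\]
Each sum has finitely many nonzero terms. Since $\bar h_{t-a_i}=Q_1(t)+\cdots+Q_i(t)$, row operations give $\bar D(y)=\det(Q_i(y_r))_{i,r=1}^N$ for all $y\in\mathbb Z^N$. Expanding $L(t)$ along column $j$, we obtain
\begin{equation}\label{eq:Lexp}
L(t)=\sum_{q=1}^N(-1)^{q+j}M_q\sum_{l\in I_q}h_{t-l},\qquad M_q=\det\big(Q_i(b_r)\big)_{i\ne q,\ r\ne j}.
\end{equation}
Here $1\le i,r\le N$, and an empty determinant equals $1$. By multilinearity, $M_q$ is the sum of the determinants $\det(h_{b_r-l_i})_{i\ne q,\,r\ne j}$ over all choices $l_i\in I_i$. Every such choice is decreasing in $i$, so $M_q\ge0$ by \eqref{eq:TN}.

Substituting \eqref{eq:Lexp} into the last row of \eqref{eq:K}, we find that
\[
K(x)=\sum_{q=1}^NM_q\sum_{l\in I_q}(-1)^{q+j}\Delta_l,
\]
where $\Delta_l$ is the determinant of $(h_{t-a})$ with rows $a=a_1,\ldots,a_N,l$ and columns $t=x_1,\ldots,x_N,c$. For $l\in I_q$, the rows are sorted by moving $l$ to position $q$, which takes $N+1-q$ transpositions. By \eqref{eq:order}, the columns are sorted by moving $c$ to position $j$, which takes $N+1-j$ transpositions. Hence $(-1)^{q+j}\Delta_l\ge0$ by \eqref{eq:TN}, and $K(x)\ge0$.
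\end{proof}

\end{document}
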